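# On entanglement assistance to a noisy channel: a trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frenkel and Weiner showed that a classical bit assisted by a maximally entangled state, of any dimension, can be simulated by four letters and shared randomness. We determine which channels admit such a dimension-free bound. As in their work, the channel is used once, the receiver has no input, and the simulation is exact.

Every finite-dimensional quantum channel is of one of three types, which can be read off the kernel of its Choi matrix. Let $d$ be the local dimension of the entanglement, and let constants depend on the channel. For the first type, a bounded number of letters suffices for all states. For the second, a bounded number suffices for maximally entangled states, but the worst state requires a number of order between $\log d/\log\log d$ and $\log d$. For the third, even maximally entangled states require order $d$ letters, the largest possible order. A classical channel is of the first, second or third type according as one, two, or more output letters are needed to meet the supports of all its output distributions.

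## 1 Introduction

Shared entanglement carries no messages, but it can enlarge the set of input–output statistics that two parties can produce with one use of a channel. A measure of this effect is the *signaling dimension* [1, 2]. This is the least $m$ such that all these statistics can be reproduced exactly by sending one of $m$ letters, with shared randomness and no entanglement. Throughout, the receiver has no input of his own. An unassisted $b$-level quantum system has signaling dimension $b$ [3]. Hence a channel with $b$-dimensional output, assisted by a state of local dimension $d$, never needs more than $bd$ letters.

For the noiseless one-bit channel, Frenkel and Weiner [4] proved much more: if the state is maximally entangled, then four letters suffice for every $d$. They conjectured the same for all states, and suggested that $n^2$ letters should always replace $n$ assisted ones.

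Tavakoli [5] recently refuted the latter suggestion. He showed that a trit assisted by a maximally entangled state of local dimension $m^2+1$ cannot be replaced by $m$ letters. This places the cost of the trit between order $\sqrt d$ and $3d$; the argument does not apply to the bit. He also observed that any input-independent noise makes the cost bounded again.

It is therefore natural to ask which property of the one-bit channel is responsible for the theorem of [4]. We answer this by classifying all finite-dimensional channels, classical or quantum.

### 1.1 Game interpretation

Our lower bounds come from variants of the treasure game of [4]. Let $Y$ be a set of boxes and $\mathcal F$ a family of subsets of $Y$. Alice is told the set $S\in\mathcal F$ of empty boxes and uses the channel once. Bob then opens a box, and the team loses if it is empty.

Suppose that any $m$ boxes lie in a common member of $\mathcal F$. A deterministic strategy with $m$ letters only ever opens $m$ boxes, so it loses on some $S$. By convexity, every strategy with $m$ letters and shared randomness satisfies
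$$\sum_{S\in\mathcal F}\Pr(\text{loss}\mid S)\ge 1. \tag{1.1}$$
When $\mathcal F$ consists of all $m$-element sets, this is the game used in [5].

Consider, for example, a channel with $b\ge3$ output letters in which Alice may only veto two letters, and Bob receives a uniformly random one of the others. Its Shannon capacity, $\log_2\frac b{b-2}$, can be made as small as we like. We shall see that, together with a maximally entangled state of large dimension $d$, it wins the game with certainty when $|Y|=bd$ and $\mathcal F$ consists of all sets of size at most $\delta bd$. Here $\delta>0$ does not depend on $d$. If Alice may veto only one letter, then a dimension-free bound holds for maximally entangled states, as in [4].

### 1.2 Maximal vs. arbitrary entanglement

Let $\Lambda$ be a channel with $b$-dimensional output, and let $\mathcal Q$ be the set of output marginals of the states supported on the kernel of its Choi matrix. Theorem 5 shows that the position of the maximally mixed state $\mathbf 1/b$ relative to $\mathcal Q$ governs the signaling dimension.

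| Position of $\mathbf 1/b$ | Maximally entangled state | Worst state of local dimension $d$ |
|---|---|---|
| outside $\mathcal Q$ | $O(1)$ | $O(1)$ |
| on the boundary of $\mathcal Q$ | $O(1)$ | $\Omega(\log d/\log\log d)$ and $O(\log d)$ |
| in the interior of $\mathcal Q$ | $\Theta(d)$ | $\Theta(d)$ |

The constants depend on $\Lambda$. Thus the theorem of [4] extends, with some constant in place of four, precisely to the channels in the first two rows. Its assumption of maximal entanglement can be dropped precisely in the first row. The noiseless bit lies in the second row, so the conjecture of [4] about arbitrary states fails.

The trit lies in the third row, which improves the $\sqrt d$ of [5] to the optimal order. For noiseless channels with $n\ge3$ letters we also find the cost of simulation within total variation distance $\varepsilon\le1/4$. It is $\Theta(n\min\{d,\log(1/\varepsilon)\})$, with absolute constants. This answers, for $n\ge 3$, the question in [5] of whether the bound $O(n\log(1/\varepsilon))$ is tight.

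Several ingredients are borrowed. Our simulations use the supply–demand method of [3, 4]. Supports of channels and of Choi matrices are known to govern zero-error communication with non-signaling assistance [6, 7]. The matrix built in the Appendix is a trace-norm relative of those in Razborov's rank method [8]. It follows the idea of lifting a low-degree obstruction through a small matrix [9, 10], applied to expanding systems of parity equations [11, 12].

## 2 Preliminaries

All alphabets are finite, all Hilbert spaces are finite-dimensional, and $\log$ is the natural logarithm. We write $[n]=\{1,\dots,n\}$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$; none of them increases on passing to a submatrix. The principal submatrix of $M$ on an index set $S$ is $M_S$. As in [4], $C_m^{SR}(X\to Y)$ is the convex hull of the deterministic channels from $X$ to $Y$ that use at most $m$ outputs.

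Let $\Lambda:\mathcal B(\mathcal H_A)\to\mathcal B(\mathcal H_B)$ be a quantum channel and put $b=\dim\mathcal H_B$. Suppose that Bob's part $\mathcal H_R=\mathbb C^d$ of the shared system is in the state $\rho$. Given $x\in X$, Alice acts on her part, producing a state $\sigma_x$ on $\mathcal H_A\otimes\mathcal H_R$ with $\operatorname{tr}_A\sigma_x=\rho$. If the shared state is pure, she can produce every such $\sigma_x$. Bob measures a POVM $(E_y)_{y\in Y}$ on $\mathcal H_B\otimes\mathcal H_R$. The resulting classical channel is
$$\mathcal N(y|x)=\operatorname{tr}E_y(\Lambda\otimes\mathrm{id})(\sigma_x). \tag{2.1}$$

Let $s(\Lambda,\rho)$ be the least $m$ such that all channels (2.1), for all $X$ and $Y$, lie in $C_m^{SR}$. Put
$$s^{ME}_\Lambda(d)=s(\Lambda,\mathbf 1/d),\qquad s_\Lambda(d)=\max_\rho s(\Lambda,\rho).$$
The function $s_\Lambda$ is nondecreasing. By [3], a channel obtained by preparing and measuring an $m$-level quantum system lies in $C_m^{SR}$. Hence $s_\Lambda(d)\le bd$.

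Let $J=\sum_{\alpha,\alpha'}|\alpha\rangle\langle\alpha'|\otimes\Lambda(|\alpha\rangle\langle\alpha'|)$ be the Choi matrix, and $\lambda$ its least nonzero eigenvalue. Define
$$\mathcal Q=\{\operatorname{tr}_A\xi:\ \xi\text{ is a density operator on }\mathcal H_A\otimes\mathcal H_B,\ J\xi=0\}.$$
This is a compact convex set, possibly empty. We call $\Lambda$ *subcritical*, *critical* or *supercritical* according as $\mathbf 1/b$ lies outside $\mathcal Q$, on its boundary, or in its interior. The boundary and interior are taken in the affine space of all self-adjoint operators of trace one on $\mathcal H_B$. If $b=1$, then $\mathcal Q$ is empty.

Merging outputs preserves $C_m^{SR}$, so it suffices to consider POVMs of the form $E_y=|v_y\rangle\langle v_y|$. Fix one, and let $V$ be the matrix with columns $v_y$, so that $VV^*=\mathbf 1$. For $S\subseteq Y$, the least probability of losing that Alice can achieve is
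$$f(S)=\min_{\sigma\ge0,\ \operatorname{tr}_A\sigma=\rho}\ \sum_{y\in S}\langle v_y,(\Lambda\otimes\mathrm{id})(\sigma)v_y\rangle .$$

For an operator $H$ on $\mathcal H_B$, put $M(H)=V^*(H\otimes\rho)V$. On $\mathcal H_B\otimes\mathbb C^S$, define the positive semidefinite operator
$$G_S=\sum_{y,y'\in S}\operatorname{tr}_R\big[(\mathbf 1\otimes\rho)|v_y\rangle\langle v_{y'}|\big]\otimes|y\rangle\langle y'| .$$
Then $\operatorname{tr}_B[(H\otimes\mathbf 1)G_S]=M(H)_S^\top$. Fix a Hilbert–Schmidt orthonormal basis $H_1=\mathbf 1/\sqrt b,\ H_2,\dots,H_{b^2}$ of the self-adjoint operators on $\mathcal H_B$. The $H_j$ with $j\ge2$ are traceless, and
$$G_S=\frac{\mathbf 1}b\otimes M(\mathbf 1)_S^\top+\sum_{j\ge2}H_j\otimes M(H_j)_S^\top. \tag{2.2}$$

The following lemma turns Alice's task into an extension problem for $G_S$. Identity factors are omitted from now on where no confusion can arise.

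**Lemma 1.** *We have $f(S)=\min\operatorname{tr}J\Theta$, where $\Theta$ ranges over the positive semidefinite operators on $\mathcal H_A\otimes\mathcal H_B\otimes\mathbb C^S$ with $\operatorname{tr}_A\Theta=G_S$.*

*Proof.* Take an auxiliary space $\mathcal H_F$ of sufficiently large dimension. For an isometry $W:\mathcal H_R\to\mathcal H_A\otimes\mathcal H_F$, put $\Psi=W\rho^{1/2}$ and define two vectors by their coordinates:
$$\psi(\alpha,\varphi,r)=\overline{\Psi(\alpha\varphi,r)},\qquad \theta(\alpha,\varphi,\beta,y)=\sum_r\Psi(\alpha\varphi,r)\,v_y(\beta,r)\quad(y\in S).$$
The $R$-marginal of $\psi$ is $\Psi^*\Psi=\rho$. The vector $\theta$ arises by applying $W$ to the purification $\sum_{y\in S}(\mathbf 1\otimes\rho^{1/2})v_y\otimes|y\rangle$ of $G_S$.

As $W$ varies, $\psi$ and $\theta$ therefore run over all purifications of $\rho$ and of $G_S$, respectively, with purifying space $\mathcal H_A\otimes\mathcal H_F$. So $\sigma=\operatorname{tr}_F|\psi\rangle\langle\psi|$ and $\Theta=\operatorname{tr}_F|\theta\rangle\langle\theta|$ run over the feasible sets of the two minimizations. If $K_i$ are Kraus operators of $\Lambda$, then both objective functions equal
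$$\sum_{i,\varphi}\ \sum_{y\in S}\Big|\sum_{\alpha,\beta,r}\overline{K_i(\beta,\alpha)}\,\Psi(\alpha\varphi,r)\,v_y(\beta,r)\Big|^2.\qquad\square$$

Next we give a version of the simulation method of [3, 4] that tolerates a multiplicative loss.

**Lemma 2.** *Suppose that $K\ge1$ and that a random tuple $T\in Y^r$ satisfies $\Pr(T\in S^r)\le Kf(S)$ for all $S\subseteq Y$. Then every channel (2.1) with the given $\rho$ and POVM lies in $C_m^{SR}$, where $m=r+b^2\lceil2+2\log K\rceil$.*

*Proof.* Consider the probability distribution $q(y)=\langle v_y,(\mathbf 1\otimes\rho)v_y\rangle/b$. The state $(\Lambda\otimes\mathrm{id})(\sigma)$ is one of its own $b^2$ conjugates by the Weyl unitaries of $\mathcal H_B$, and their average is $(\mathbf 1/b)\otimes\rho$. So it is at most $b^2(\mathbf 1/b)\otimes\rho$. Applying this to the outcomes outside $S$ gives
$$1-f(S)\le b^2(1-q(S)).$$

Put $t=\lceil2+2\log K\rceil$ and append to $T$ another $b^2t$ independent samples from $q$. These all lie in $S$ with probability at most $\exp(-t(1-f(S)))$. This is at most $f(S)$ if $f(S)\ge1/2$, and at most $1/K$ otherwise. In both cases the extended tuple $T'$ satisfies
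$$\Pr(T'\in S^m)\le f(S)\le\sum_{y\in S}\mathcal N(y|x)\qquad\text{for all }x.$$

By the Supply–Demand Theorem [13, Corollary 2.1.5], these inequalities give, for each $x$, a coupling of $T'$ with $y\sim\mathcal N(\cdot|x)$ in which $y$ is always a coordinate of $T'$. The parties share $T'$, and Alice samples $y$ and sends its position. $\square$

## 3 Main result

We aim to prove the table of Section 1.2. We first need three estimates of $f$ in terms of the matrices $M(H)_S$.

**Lemma 3.**

*(a) Let $H$ be self-adjoint, with $\|H\|=1$ and $\operatorname{tr}H\omega\le0$ for all $\omega\in\mathcal Q$. Let $p(S)$ be the sum of the positive eigenvalues of $M(H)_S$. Then $p(S)^2\le(4b/\lambda)f(S)$.*

*(b) If $\mathbf 1/b\in\mathcal Q$, then $f(S)\le\sqrt b\,\|J\|\sum_{j\ge2}\|M(H_j)_S\|_1$.*

*(c) If $\Lambda$ is supercritical, then there is an $\eta>0$, independent of $d$, $V$ and $S$, with the following property. If $\rho=\mathbf 1/d$, $V$ is unitary, and $\|M(H_j)_S\|\le\eta/d$ for all $j\ge2$, then $f(S)=0$.*

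*Proof.* (a) Let $\Pi$ be the projection onto $\ker J$. The assumption says that $\Pi(\mathbf 1\otimes H)\Pi\le0$. Let $\theta$ purify an optimal $\Theta$ in Lemma 1, and write $\theta_0=\Pi\theta$, $\theta_1=\theta-\theta_0$. Then
$$\|\theta\|^2=\operatorname{tr}G_S\le b,\qquad\|\theta_1\|^2\le f(S)/\lambda.$$
Let $P$ be the positive spectral projection of $M(H)_S^\top$. Since $\langle\theta_0,(H\otimes P)\theta_0\rangle\le0$, we get
$$p(S)=\langle\theta,(H\otimes P)\theta\rangle\le\|\theta_1\|\,\|\theta\|+\|\theta_0\|\,\|\theta_1\|\le2\sqrt{bf(S)/\lambda}.$$

(b) Choose a density operator $\xi$ with $J\xi=0$ and $\operatorname{tr}_A\xi=\mathbf 1/b$. Let $G^0$ be the first term in (2.2). A purification $\theta^0$ of $\xi\otimes M(\mathbf 1)_S^\top$ also purifies $G^0$, and $J\theta^0=0$.

With a large enough auxiliary space, $\theta^0$ is obtained from $\sum_i|i\rangle\otimes(G^0)^{1/2}|i\rangle$ by an isometry on the first factor. The same isometry turns $\sum_i|i\rangle\otimes G_S^{1/2}|i\rangle$ into a purification $\theta$ of $G_S$. The Powers–Størmer inequality [14] gives
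$$\|\theta-\theta^0\|^2=\|G_S^{1/2}-(G^0)^{1/2}\|_2^2\le\|G_S-G^0\|_1.$$
By Lemma 1,
$$f(S)\le\langle\theta,J\theta\rangle=\langle\theta-\theta^0,J(\theta-\theta^0)\rangle\le\|J\|\,\|G_S-G^0\|_1 .$$
Now use (2.2) and $\|H_j\|_1\le\sqrt b$.

(c) Choose $\eta$ so that $\mathbf 1/b+tH_j\in\mathcal Q$ whenever $j\ge2$ and $|t|\le b^2\eta$. Since $M(\mathbf 1)=\mathbf 1/d$, formula (2.2) reads
$$(b^2-1)\,d\,G_S=\sum_{j\ge2}\Big(\frac{\mathbf 1}b\otimes\mathbf 1+H_j\otimes(b^2-1)\,d\,M(H_j)_S^\top\Big).$$
Diagonalize $M(H_j)_S^\top$ separately in each summand. This expresses $G_S$ as a positive combination of operators $\omega\otimes|u\rangle\langle u|$ with $\omega\in\mathcal Q$. Replacing each $\omega$ by an extension supported on $\ker J$, we obtain a feasible $\Theta$ with $J\Theta=0$. $\square$

The lower bound in the critical case rests on a matrix whose trace norm is almost invisible on a large family of principal submatrices. It is constructed in the Appendix.

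**Lemma 4.** *There are absolute constants $L$ and $c_1>0$ such that the following holds for every sufficiently large multiple $N$ of $10^5$. There are a set $I$ of size $2L^N$, a real symmetric $I\times I$ matrix $\Gamma$ with $\|\Gamma\|_1=1$, and a family $\mathcal F$ of subsets of $I$, such that*

- *every set of at most $c_1N/\log N$ elements of $I$ lies in a member of $\mathcal F$;*
- *$\sum_{S\in\mathcal F}\|\Gamma_S\|_1\le2^{-N}$.*

**Theorem 5.** *For every finite-dimensional quantum channel $\Lambda$ there are constants $c,C>0$ such that the following hold for all $d\ge3$.*

*(i) If $\Lambda$ is subcritical, then $s_\Lambda(d)\le C$.*

*(ii) If $\Lambda$ is critical, then $s^{ME}_\Lambda(d)\le C$, whereas*
$$c\,\frac{\log d}{\log\log d}\le s_\Lambda(d)\le C\log d .$$

*(iii) If $\Lambda$ is supercritical, then $cd\le s^{ME}_\Lambda(d)\le s_\Lambda(d)\le bd$.*

*Proof.* Since $s(\Lambda,\rho)\ge1$, it is enough to prove the lower bounds for large $d$.

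**The upper bounds in (i) and (ii).** By separation, there is a self-adjoint $H$ with $\|H\|=1$ and $\operatorname{tr}H\omega\le0$ on $\mathcal Q$, such that $\operatorname{tr}H>0$ in case (i) and $\operatorname{tr}H=0$ in case (ii). If $\mathcal Q$ is empty, take $H=\mathbf 1$.

Fix $\rho$ and a rank-one POVM, and put $M=M(H)$. As $VV^*=\mathbf 1$, the nonzero eigenvalues of $M$ are those of $H\otimes\rho$. In particular, $\operatorname{tr}M=\operatorname{tr}H$.

Let $\gamma=\sum_y\max(M_{yy},0)$, and choose a probability distribution $\mu$ on $Y$ with $\gamma\mu(y)=\max(M_{yy},0)$. Any sum of distinct diagonal entries of a self-adjoint matrix is at most the sum of its positive eigenvalues, so
$$\gamma\mu(S)\le p(S). \tag{3.1}$$

In case (i) we have $\gamma\ge\operatorname{tr}H>0$. By (3.1) and Lemma 3(a), two independent samples from $\mu$ both lie in $S$ with probability
$$\mu(S)^2\le\frac{4b}{\lambda(\operatorname{tr}H)^2}\,f(S).$$
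The constant depends only on $\Lambda$, so Lemma 2 proves (i).

In case (ii) the negative diagonal entries of $M$ sum to $-\gamma$. Hence
$$\|M_S\|_1=2p(S)-\operatorname{tr}M_S\le2p(S)+\gamma .$$
Define a probability distribution on pairs by $\nu(y,y')=|M_{yy'}|^2/\|M\|_2^2$, and put $\Delta=\|\rho\|/\operatorname{tr}\rho^2\ge 1$. Since $\|M\|=\|\rho\|$ and $\|M\|_2^2\ge\operatorname{tr}\rho^2$,
$$\nu(S\times S)\le\frac{\|M\|\,\|M_S\|_1}{\|M\|_2^2}\le\Delta\,(2p(S)+\gamma).$$
Multiplying by $\mu(S)$ and using (3.1), we obtain $\mu(S)\,\nu(S\times S)\le3\Delta\,p(S)$.

Take two samples from $\mu$ and two pairs from $\nu$, all independent. By Lemma 3(a), the resulting $6$-tuple lies in $S^6$ with probability at most $(36b\Delta^2/\lambda)f(S)$. Lemma 2 gives
$$s(\Lambda,\rho)\le C'(1+\log\Delta), \tag{3.2}$$
with $C'$ depending only on $\Lambda$. For $\rho=\mathbf 1/d$ we have $\Delta=1$. In general, $\Delta\le1/\|\rho\|_2\le\sqrt d$. This proves both upper bounds in (ii).

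**The lower bound in (ii).** Take $\Gamma$ and $\mathcal F$ from Lemma 4. Write $\Gamma=U\rho_0$, where $\rho_0=|\Gamma|$ is a density operator and $U$ is a self-adjoint unitary commuting with it. Let
$$\mathcal H_R=(\mathbb C^I)^{\otimes2b},\qquad\rho=\rho_0^{\otimes2b},$$
and let $U_r$ act as $U$ on the $r$-th factor. With $\zeta$ a primitive $b$-th root of unity, define
$$V=\frac1{\sqrt b}\sum_{r,g\in[b]}\zeta^{rg}\,|r\rangle\langle g|\otimes U_rU_{b+g}.$$
This is the Fourier matrix on $\mathcal H_B$ multiplied on each side by a block-diagonal unitary. Its columns therefore form an orthonormal basis, indexed by $Y=[b]\times I^{2b}$. The $(g,g')$ block of $M(H)$ is
$$\frac1b\sum_{r,r'\in[b]}\zeta^{r'g'-rg}\,H_{rr'}\;U_rU_{r'}U_{b+g}U_{b+g'}\,\rho .$$

Let $H=H_j$ with $j\ge2$. In each diagonal block, the terms with $r=r'$ sum to $(\operatorname{tr}H)\rho/b=0$. Every other term, in any block, has a coefficient of modulus at most $1/b$, multiplying a tensor product of copies of $\rho_0$ and $\Gamma$ in which $\Gamma$ occurs at least once. There are at most $b^4$ such terms, and $\|\rho_0\|_1=\|\Gamma\|_1=1$. So for $S\in\mathcal F$ and $\hat S=[b]\times S^{2b}$,
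$$\|M(H_j)_{\hat S}\|_1\le b^3\|\Gamma_S\|_1 .$$
As $\mathbf 1/b\in\mathcal Q$, Lemma 3(b) gives, for large $N$,
$$\sum_{S\in\mathcal F}f(\hat S)\le b^6\|J\|\,2^{-N}<1 .$$

Any $m$ elements of $Y$ involve at most $2bm$ elements of $I$. They thus lie in a common $\hat S$ whenever $2bm\le c_1N/\log N$. For such $m$ the assisted channel violates (1.1), so
$$s_\Lambda\big((2L^N)^{2b}\big)\ge\frac{c_1N}{2b\log N}.$$
The claimed bound follows because $s_\Lambda$ is nondecreasing.

**The lower bound in (iii).** Let $\rho=\mathbf 1/d$, let $Y=[bd]$, and let $V$ be a Haar-random unitary. We use the standard net argument [15, Chapters 4 and 5].

For a fixed unit vector $u$ and $j\ge2$, the quantity
$$d\,\langle u,M(H_j)u\rangle=\langle Vu,(H_j\otimes\mathbf 1)Vu\rangle$$
is a $2$-Lipschitz function, with mean zero, of a uniformly random unit vector. By Lévy's lemma, its modulus exceeds $\eta/2$ with probability at most $2\exp(-c_0\eta^2bd)$, where $c_0>0$ is absolute.

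For each $S$ of size $m$, the unit sphere of $\mathbb C^S$ has a $1/4$-net with at most $81^m$ points. The norm of a self-adjoint matrix is at most twice the largest modulus of its quadratic form on such a net. So the hypothesis of Lemma 3(c) holds for all $m$-element sets, except with probability at most
$$2b^2\,(81\,\mathrm e\,bd/m)^m\exp(-c_0\eta^2bd).$$
Choose $0<\delta<1/2$ with $\delta\log(81\mathrm e/\delta)<c_0\eta^2$, and let $m=\lfloor\delta bd\rfloor$. The probability above is then less than $1$ for large $d$. Hence there is a $V$ for which
$$f(S)=0\quad\text{whenever }|S|\le\delta bd. \tag{3.3}$$
This violates (1.1) for the family of all $m$-element sets, so $s^{ME}_\Lambda(d)>\delta bd$. $\square$

A classical channel $\mathcal W$ is included by setting $\Lambda(Z)=\sum_{\alpha,\beta}\mathcal W(\beta|\alpha)Z_{\alpha\alpha}|\beta\rangle\langle\beta|$. For noiseless $\mathcal W$ this is the model of [4]. Let $\tau(\mathcal W)$ be the least size of a set of output letters that meets the support of $\mathcal W(\cdot|\alpha)$ for every input $\alpha$.

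**Corollary 6.** *A classical channel $\mathcal W$ is subcritical if $\tau(\mathcal W)=1$, critical if $\tau(\mathcal W)=2$, and supercritical if $\tau(\mathcal W)\ge3$.*

*Proof.* The kernel of $J$ is spanned by the vectors $|\alpha\rangle\otimes|\beta\rangle$ with $\mathcal W(\beta|\alpha)=0$. Thus $\mathcal Q$ is the convex hull of the states supported on one of the coordinate sets $B_\alpha=\{\beta:\mathcal W(\beta|\alpha)=0\}$.

If $\tau=1$, then some $\beta$ lies in no $B_\alpha$. So $\omega_{\beta\beta}=0$ on $\mathcal Q$, and $\mathbf 1/b\notin\mathcal Q$.

If $\tau=2$, then every $|\beta\rangle\langle\beta|$ lies in $\mathcal Q$, and so does $\mathbf 1/b$. But some pair $\{\beta,\beta'\}$ is contained in no $B_\alpha$. So $\omega_{\beta\beta'}=0$ on $\mathcal Q$, and $\mathcal Q$ has empty interior.

If $\tau\ge3$, then $\mathcal Q$ contains every state supported on two letters. A state $\omega$ near $\mathbf 1/b$ is diagonally dominant. It is therefore the sum of a nonnegative diagonal matrix and of the positive semidefinite blocks
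$$\begin{pmatrix}|\omega_{\beta\beta'}|&\omega_{\beta\beta'}\\ \omega_{\beta'\beta}&|\omega_{\beta\beta'}|\end{pmatrix}$$
placed on the pairs $\beta<\beta'$. Hence $\omega\in\mathcal Q$. (A similar splitting is used for the trit in [5].) $\square$

The two veto channels of Section 1.1 have $\tau=3$ and $\tau=2$, respectively. The claims made about them follow from (3.3) and Theorem 5(ii).

**Corollary 7.** *Let $n\ge3$, $d\ge1$ and $0\le\varepsilon\le1/4$, with $\log(1/0)=\infty$. Consider the channels realizable by one noiseless $n$-letter message and a state of local dimension $d$. Let $m$ be least such that each of them is within total variation distance $\varepsilon$, on every input, of a channel in $C_m^{SR}$. Then*
$$m=\Theta\big(n\min\{d,\log(1/\varepsilon)\}\big),$$
*with absolute constants. The lower bound holds already for maximally entangled states.*

*Proof.* We have $m\le nd$ by [3]. For $\varepsilon>0$ we also have $m\le1+\lceil n\log(1/\varepsilon)\rceil$, by [5, Eq. (11)]. The identity channel shows that $m\ge3n/4$, so we may assume that $d$ is large.

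Let $\delta$ be the constant in (3.3) for the trit, and put $w=\lfloor3\delta d\rfloor\ge3\delta d/2$. Take $\ell=\lfloor n/3\rfloor$ disjoint sets $Y_1,\dots,Y_\ell$ of $3d$ boxes each. Alice receives a uniformly random index $i$ and a uniformly random $w$-element set $S\subseteq Y_i$. Bob must open a box in $Y_i\setminus S$. By (3.3), they always succeed if Alice sends $i$ and an assisted trit.

A deterministic $m$-letter strategy uses at most $2m/\ell$ boxes of $Y_i$ for at least half of the indices $i$. Suppose that $m\le\ell w/4$. For such an index, $S$ then contains all the boxes used with probability at least $(w/(6d))^{2m/\ell}\ge(\delta/4)^{2m/\ell}$. Averaging over the shared randomness, we conclude that
$$m>\ell w/4\qquad\text{or}\qquad\varepsilon\ge\tfrac12(\delta/4)^{2m/\ell}.$$
Since $\log(1/(2\varepsilon))\ge\frac12\log(1/\varepsilon)$, either alternative gives the lower bound. $\square$

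**Remark 8.** All three types occur among qubit channels.

- The identity is supercritical. Every pure state is the marginal of a product vector orthogonal to $|00\rangle+|11\rangle$, so $\mathcal Q$ contains all states.
- A dephasing channel $Z\mapsto(1-t)Z+t\,\sigma_zZ\sigma_z$ with $0<t<1$ is critical, since its Choi matrix has the same kernel as that of the classical bit.
- Amplitude damping with parameter $0<t<1$ is subcritical. Its kernel is spanned by $|01\rangle$ and $\sqrt{1-t}\,|00\rangle-|11\rangle$, and $\mathbf 1\otimes\sigma_z$ is negative definite there.

**Remark 9.** In the critical case, a factor $\log\log d$ remains between our two bounds, and we do not know the exact order. Measured in bits, the cost is determined asymptotically: $\log_2s_\Lambda(d)=(1+o(1))\log_2\log_2d$. By (3.2), the states that make this cost grow must have spectra far from flat. We have not optimized the constants; for the noiseless bit, (3.2) gives a larger number than the four letters of [4].

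## Appendix: The construction of the matrix $\Gamma$

We prove Lemma 4. Write $N=10^5D$.

**A system of parity equations.** We claim that there are sets $a_e\subseteq[N]$ of size at most $5$, and signed monomials $\chi_e(z)=\pm\prod_{t\in a_e}z_t$, for $e\in[8N]$, with two properties.

1. If $F\subseteq[8N]$ and $|F|\le D$, then the symmetric difference $a_F$ of the sets $a_e$, $e\in F$, has at least $|F|$ elements.
2. Every $z\in\{\pm1\}^N$ has $\chi_e(z)=-1$ for at least a quarter of the indices $e$.

For each $e$, draw five independent uniform elements of $[N]$, and let $a_e$ consist of those drawn an odd number of times. Fix $F$ with $|F|=j\ge1$. If at most $2j$ of its $5j$ draws repeat an earlier one, then at least $j$ elements are drawn exactly once, so $|a_F|\ge j$. Property 1 therefore fails with probability at most
$$\sum_{j=1}^D\Big(\frac{8\mathrm eN}j\Big)^j2^{5j}\Big(\frac{5j}N\Big)^{2j}=\sum_{j=1}^D\Big(\frac{6400\,\mathrm e\,j}N\Big)^j\le\sum_{j\ge1}5^{-j}<1 .$$
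Fix sets with property 1 and choose the signs independently and uniformly. By Hoeffding's inequality, property 2 fails with probability at most $2^N\mathrm e^{-N}<1$. This proves the claim.

**The matrix.** Let $h$ be the $10^6$-th tensor power of
$$\begin{pmatrix}-1&1&1&1\\1&-1&1&1\\-1&-1&1&-1\\-1&-1&-1&1\end{pmatrix}.$$
It is a Hadamard matrix of order $L=4^{10^6}$ whose entries sum to zero. For $i,j\in[L]^N$, define $z(i,j)\in\{\pm1\}^N$ by $z_t(i,j)=h(i_t,j_t)$. Put
$$Z_F(i,j)=L^{-3N/2}\prod_{t=1}^Nz_t(i,j)\prod_{e\in F}\chi_e(z(i,j)),\qquad Z=\sum_{|F|\le D}Z_F .$$

Up to the scalar $\pm L^{-3N/2}$, the matrix $Z_F$ is a tensor product with the all-ones matrix in the positions $t\in a_F$ and with $h$ elsewhere. These factors have trace norms $L$ and $L^{3/2}$, respectively. So for $|F|\le D$,
$$\|Z_F\|_1=L^{-|a_F|/2}\le L^{-|F|/2}. \tag{A.1}$$

The matrix $O=L^{-N/2}h^{\otimes N}$ is orthogonal, and $\operatorname{tr}O^\top Z_F$ is the average of $\prod_{e\in F}\chi_e(z(i,j))$ over all $i,j$. This average is $1$ for $F=\emptyset$. It is $0$ for $1\le|F|\le D$, because then $a_F\neq\emptyset$ and the entries of $h$ sum to zero. Therefore
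$$\|Z\|_1\ge\operatorname{tr}O^\top Z=1. \tag{A.2}$$

Now consider a submatrix on which $\chi_e(z(i,j))=-1$ throughout, for some fixed $e$. On it, $Z_F$ and $Z_{F\cup\{e\}}$ cancel whenever $e\notin F$ and $|F|<D$. Only terms with $|F|=D$ survive. By (A.1), this submatrix of $Z$ has trace norm at most
$$2^{8N}L^{-D/2}=2^{8N}\,2^{-10N}=2^{-2N}. \tag{A.3}$$

**The family.** Let $k=\lfloor c_1N/\log N\rfloor$, with $0<c_1\le1$ to be chosen, and let $u=\lceil8\log N\rceil$. Then $(3/4)^uk^2<1$.

Take a nonempty set $T^+$ of at most $k$ rows and a nonempty set $T^-$ of at most $k$ columns. By property 2, for any collection of pairs $(i,j)$ there is an $e$ with $\chi_e(z(i,j))=-1$ for at least a quarter of them. Choosing greedily, we find $e_1,\dots,e_u$ such that every $(i,j)\in T^+\times T^-$ has $\chi_{e_r}(z(i,j))=-1$ for some $r$.

Let $\Omega=a_{e_1}\cup\dots\cup a_{e_u}$, so that $|\Omega|\le5u$. Let $S^\pm\supseteq T^\pm$ consist of all strings that agree on $\Omega$ with some element of $T^\pm$. Group the rows in $S^+$ and the columns in $S^-$ by their restrictions to $\Omega$. This partitions $S^+\times S^-$ into at most $k^2$ submatrices, and (A.3) applies to each of them. Hence
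$$\|Z_{S^+\times S^-}\|_1\le k^2\,2^{-2N}.$$

The pair $(S^+,S^-)$ is determined by $e_1,\dots,e_u$ and two lists of $k$ strings in $[L]^\Omega$. So at most $(8N)^uL^{10uk}$ distinct pairs arise. If $c_1$ is a small enough absolute constant, then for all large $N$,
$$k^2(8N)^uL^{10uk}\le2^N .$$
The sum of $\|Z_{S^+\times S^-}\|_1$ over the distinct pairs is thus at most $2^{-N}$.

Finally, let $I$ be the disjoint union of the row set and the column set, let $\mathcal F$ consist of the sets $S^+\sqcup S^-$, and put
$$\Gamma=\frac1{2\|Z\|_1}\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.$$
Then $\|\Gamma\|_1=1$, and any $k$ elements of $I$ lie in a member of $\mathcal F$. By (A.2), $\|\Gamma_{S^+\sqcup S^-}\|_1\le\|Z_{S^+\times S^-}\|_1$. This proves Lemma 4. $\square$
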